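# PAC Reinforcement Learning in Regular Decision Processes: Trading Distinguishability for Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular decision processes are known to be PAC-learnable in polynomial time when random exploration reaches every hidden state and some likely trace tells every two states apart. We show that the second requirement can be greatly relaxed. If two states can be reached again by replaying sampled traces, it suffices that *some* policy separates them in total variation. The learner is given neither the policy nor the test, and it builds suitable tests in polynomial time. Our theorem implies the polynomial-time learnability theorem of Ronca and De Giacomo. It also covers processes where their distinguishability, and every fixed language metric of polynomial size, is exponentially small. We then classify sixteen combinations of reachability and distinguishability: seven allow polynomial time, and nine do not, if noisy parity is hard.

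## 1 Introduction

In a *regular decision process* (RDP), observations and rewards depend on the past through a finite automaton that the agent does not see [Brafman and De Giacomo, 2019]. Ronca and De Giacomo [2021] proved that reinforcement learning (RL) in RDPs takes polynomial time in seven parameters. One is the inverse of the *distinguishability* $\mu$, which asks that any two states disagree noticeably on the probability of a single trace under uniformly random actions. A trace of length $k$ has probability at most $2^{-k}$ under such actions. So $\mu$ is exponentially small whenever the agent must remember something for a long time before it has any effect.

Later work has relaxed other aspects of the result. Ronca et al. [2022] let the partially learned automaton guide exploration, and still compare states under the uniform policy. Cipollone et al. [2023] give offline guarantees in terms of distinguishability under a behaviour policy. Deb et al. [2024; 2025] replace single traces with a given family of languages. In all these works, both the policy and the family of tests used to compare states are fixed in advance.

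In this paper we show that an agent can learn its own tests. We give a polynomial-time algorithm that needs each pair of states to satisfy just one of two conditions:

- the states can be *told apart* by replaying a sampled trace; or
- both states can be *reached* by replaying sampled traces, and some policy separates them in total variation.

The first condition already follows from $\mu$-distinguishability. The second places no restriction on the form of the evidence, which may be spread over exponentially many traces and may require a specific adaptive choice of actions. We also replace reachability under the uniform policy with reachability under the best policy. The interaction model and the optimality criterion remain those of Ronca and De Giacomo. In particular, the agent has no simulator.

We complement the algorithm with lower bounds. Among four natural notions of reachability and four of distinguishability, polynomial time is possible exactly when at least one of the two notions is based on replay, assuming that noisy parity is hard. Our improvement concerns the parameters of the polynomial. Its degree is large, and we have not optimised it.

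Our work connects two lines of automata learning. State merging relies on likely suffixes [Ron et al., 1998; Clark and Thollard, 2004; Balle et al., 2013]. Angluin [1981] instead learns a deterministic automaton from strings that reach its states, together with membership queries. We give a stochastic counterpart of her result, and combine the two approaches pair by pair.

All proofs are in the appendix.

## 2 Preliminaries

**Regular Decision Processes.** We follow [Ronca and De Giacomo, 2021]. An RDP has finite sets of actions $A$, observations $S$ and rewards $R\subseteq[0,R_{\max}]$, and a discount factor $\gamma\in(0,1)$. We assume $|A|\ge2$, as otherwise every policy is optimal. A finite transducer reads the *history* $h\in S^*$. Its state and the current action determine the distribution of the next observation. Together with that observation, they determine the reward. We write $n$ for the number of states of the smallest such transducer.

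**Traces and States.** A *symbol* is a triple $\sigma=asr$ of an action, an observation and a reward. A *trace* is a string of symbols. We write $P(t|q)$ for the probability of obtaining $t$ when its actions are performed from transducer state $q$. A history is *possible* if some actions produce it with positive probability.

We keep the transducer states reached by possible histories, and identify those with the same function $P(\cdot|q)$. This gives a set $Q$ of at most $n$ *states*, with initial state $q_0$. When $P(\sigma|q)>0$, we write $q\sigma$ for the next state. It is well defined because $P(\sigma t|q)=P(\sigma|q)P(t|q\sigma)$, and it depends on $\sigma$ only through its observation. A run *generates* $t$ if $t$ is a prefix of its sequence of symbols.

**Policies.** A policy maps histories to distributions over actions. It is *$\epsilon$-optimal on $h$* if its expected discounted reward from $h$ is within $\epsilon$ of the maximum. It is *$\epsilon$-optimal* if this holds on every possible history. Other histories are excluded because interaction reveals nothing about them. The set $Q$ is the state space of a Markov decision process (MDP). An $\epsilon$-optimal policy for this MDP, applied to the current state, is $\epsilon$-optimal for the RDP [Ronca and De Giacomo, 2021, Lemma 1].

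**Experiments.** An *experiment* $e$ is a procedure, possibly adaptive and randomised, that performs a bounded number of actions and outputs a real number. Its expected output from state $q$ is $e(q)$. The *replay* $[t]$ performs the actions of $t$, and outputs 1 if it obtains $t$ and 0 otherwise. Thus $[t](q)=P(t|q)$. We define

$$\mathrm{tv}_k(q,q')=\sup_e\,\big(e(q)-e(q')\big),$$

where $e$ performs at most $k$ actions and has output in $[0,1]$. This is the largest total variation distance between the two states that any way of choosing $k$ actions achieves.

## 3 PAC-RL in RDPs

The agent interacts with an unknown RDP, and it may end an episode and restart from $q_0$ at any time. It keeps returning policies, represented so that they can be evaluated in polynomial time. A *step* is an action, a restart, or an elementary computation.

**Example 1.** Our running example is a corridor with cells $0,\dots,m$ and a hidden switch $b\in\{0,1\}$. The first observation announces a uniformly random starting cell and switch value. The agent then advances one cell per step, and on entering cell $i$ it sees $i$ and a fair coin. Heads toggles the switch if $i$ belongs to an unknown set $I\subseteq\{1,\dots,m\}$. In cell $m$ the agent guesses a bit and then sees a bit $z$, which equals the switch with probability $3/4$. It receives reward one if it guessed $z$, and then enters a sink.

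**Definition 1.** An algorithm is *PAC-RL* with respect to a list $\mathbf d$ of parameters if the following holds on input $(A,\gamma,\epsilon,\delta)$, with probability at least $1-\delta$. Within $\mathrm{poly}(1/\epsilon,\ln(1/\delta),\mathbf d)$ steps it returns an $\epsilon$-optimal policy, and all its later policies are $\epsilon$-optimal.

We consider lists of the form

$$\mathbf d(x,y)=\Big(|A|,\ \frac1{1-\gamma},\ R_{\max},\ n,\ \frac1x,\ \frac1y,\ \frac1\eta\Big),$$

where $\eta$ is the smallest non-zero value of $P(\sigma|q)$. Ronca and De Giacomo [2021, Theorem 2] give a PAC-RL algorithm for $\mathbf d(\rho,\mu)$. Here $\rho$ is the smallest non-zero probability with which the uniform policy visits a transducer state within $n$ steps, and

$$\mu=\min_{q\ne q'}\max_t\ |A|^{-|t|}\,\big|P(t|q)-P(t|q')\big|.$$

These parameters involve two choices. Actions may be uniform or the best ones, and probability may have to lie on individual traces or may be summed over all traces. We consider all the combinations.

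Fix a *level* $\beta\in(0,1]$, and call a trace *short* if its length is at most $n/\beta$. An *access trace* for $q$ is a short trace $t$ that leads from $q_0$ to $q$ and has $P(t|q_0)\ge\beta$. A *witness* for $q,q'$ is a short trace $t$ with $|P(t|q)-P(t|q')|\ge\beta$.

**Definition 2.** At level $\beta$, a state $q$ is *reachable*:

- *by policy* (pol), if some policy visits $q$ within $n/\beta$ steps with probability at least $\beta$;
- *uniformly* (uni), if the uniform policy does so;
- *by trace* (tr), if $q$ has an access trace;
- *by replay* (rep), if the uniform policy generates some access trace for $q$ with probability at least $\beta$.

**Definition 3.** At level $\beta$, with $k=\lfloor n/\beta\rfloor$, two states $q,q'$ are *distinguishable*:

- *by policy*, if $\mathrm{tv}_k(q,q')\ge\beta$;
- *uniformly*, if their distributions over the next $k$ symbols under the uniform policy have total variation distance at least $\beta$;
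- *by trace*, if they have a witness;
- *by replay*, if from at least one of them the uniform policy generates some witness with probability at least $\beta$.

All eight properties are preserved when $\beta$ decreases. For each mode $x$, let $\rho_x$ be the supremum of the levels at which all states are reachable. Let $\mu_x$ be the supremum of the levels at which all pairs of distinct states are distinguishable. Our main parameter lets each pair be easy for its own reason.

**Definition 4.** The *separability* $\nu$ is the supremum of the levels at which every two distinct states satisfy one of the following conditions:

- (a) they are distinguishable by replay;
- (b) they are distinguishable by policy, and both are reachable by replay.

**Lemma 1.** *For every mode $x$, $\rho_{\rm pol}\ge\rho_x$ and $\mu_{\rm pol}\ge\mu_x$. Moreover,*

$$\rho_{\rm uni}\ge\rho,\qquad \nu\ge\mu_{\rm rep}\ge\mu,\qquad \nu\ge\min(\rho_{\rm rep},\mu_{\rm pol}).$$

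**Example 2.** In the corridor, $\rho_{\rm pol}$, $\nu$ and $\eta$ are all at least $1/(8m+8)$, whereas $\mu\le4^{-m}$ (Appendix B).

The next theorem shows the limits of relaxing the parameters. It uses the *noisy parity assumption*, which concerns examples $(v,z)$ with $v$ uniform in $\{0,1\}^d$. In the *parity case*, $z=\langle w,v\rangle \bmod 2$, flipped with probability $\alpha$, for a uniformly chosen secret $w$. In the *random case*, $z$ is an independent fair bit. The assumption says that, for some constant $\alpha\in(0,1/2)$, no polynomial-time algorithm tells the two cases apart with constant advantage. It follows from the hardness of recovering $w$ [Blum et al., 1993; Katz and Shin, 2006].

**Theorem 1.**

1. *Under the noisy parity assumption, no algorithm is PAC-RL with respect to $\mathbf d(\rho_x,\mu_y)$, for any $x,y\in\{\mathrm{tr},\mathrm{uni},\mathrm{pol}\}$.*
2. *Define $\nu'$ as $\nu$, but weaken (b) either by deleting distinguishability or by requiring only one of the two states to be reachable by replay. Unconditionally, no algorithm is PAC-RL with respect to $\mathbf d(\rho_{\rm pol},\nu')$.*

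## 4 PAC-RL via Learned Tests

The algorithm proceeds in iterations, indexed by an integer $\ell$ that serves as a guess for all unknown parameters. Iteration $\ell$ uses

$$\beta=1/\ell,\qquad L=\ell^2,\qquad \xi=\ell^{-8}.$$

**Samplers.** A *sampler* is an experiment with output 0 or 1 that is run from the start of an episode. It *succeeds* when it outputs 1, and the episode can then be continued. It is *reliable for $q$* if it succeeds with probability at least $\ell^{-6}$, and only in state $q$. The replay $u_0$ of the empty trace is reliable for $q_0$. The sampler $u\sigma$ runs $u$ and then $[\sigma]$, and succeeds if both output 1.

A *draw* from $u$ repeats $u$ until it succeeds, at most $\ell^8$ times. All data is collected by three routines, each using fresh episodes.

- $\mathrm{Mean}(u,e)$ runs $e$ after each of $\ell^{23}$ draws, and returns the average output.
- $\mathrm{Next}(u,a)$ performs $a$ after each of $\ell^{23}$ draws, and returns the empirical distribution of the symbol.
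- $\mathrm{Runs}(u)$ performs $L$ uniform actions after each of $\ell^3$ draws, and returns the replays $[t]$ of all prefixes $t$ of these continuations.

If a draw fails, the routine returns zero, an empty table, or the empty set, respectively.

**Learning Tests.** Algorithm 1 builds tests from their last step to their first.

```
Algorithm 1: Tests
 1  U ← { u ∈ Runs(u₀) : Mean(u₀,u) ≥ β/2 }
 2  P̂[u,a] ← Next(u,a) for all u ∈ U, a ∈ A
 3  U⁺ ← { uσ : u ∈ U, P̂[u,a](σ) > 0 for some a }
 4  F₀ ← {0} ∪ { ±(f − c) : v ∈ U⁺, f ∈ Runs(v), c ∈ {0, ξ, 2ξ, …, 1} }
 5  for k = 1, …, L:
 6      Fₖ ← Fₖ₋₁;  ê(v) ← Mean(v,e) for all v ∈ U⁺, e ∈ Fₖ₋₁
 7      for all u, u′ ∈ U and a ∈ A:
 8          G ← { σ : P̂[u,a](σ) > P̂[u′,a](σ) }
 9          for σ in the support of both P̂[u,a] and P̂[u′,a]:
                e_σ ← an e ∈ Fₖ₋₁ maximising ê(uσ) subject to ê(u′σ) ≤ (4k+1)ξ
            for every other σ:  e_σ ← 0
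10          add to Fₖ the experiment: perform a, obtain σ, run e_σ,
                and output 1[σ ∈ G] − P̂[u′,a](G) + (output of e_σ)
11  return F_L
```

(Lines 1–3) It keeps the sampled traces that can be replayed, and extends them by one symbol. (Line 4) It forms initial tests by shifting and negating the outputs of replays. Here $0$ is the experiment that immediately outputs zero, so the constraint in Line 9 can always be met. (Lines 5–10) For each pair of samplers, it builds a test meant to score high after the first and at most about zero after the second. The test scores one symbol and then calls an earlier test, which is stored as a pointer.

This backward construction adapts an idea of policy search by dynamic programming [Bagnell et al., 2003] and Monte Carlo value iteration [Bai et al., 2010] to pairs of states.

**PAC-RL Algorithm.** Algorithm 2 uses the tests to build the automaton forwards.

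```
Algorithm 2: Reinforcement Learning
 1  for ℓ = max(12, |A|, ⌈1/(1−γ)⌉) and each larger integer in turn:
 2      F ← Tests;  K ← {u₀}
 3      loop:
 4          P̂[u,a] ← Next(u,a) for all u ∈ K, a ∈ A
 5          for each edge (u,σ) with P̂[u,a](σ) > 0 for some a:
                direct it to some u′ ∈ K with Same(uσ,u′), or mark it as an exit
 6          for each exit, compute a plan that maximises the estimated
                probability of crossing it within L steps from u₀
 7          if |K| = ℓ, or no such probability is at least ℓ⁻⁴/2:  break
 8          add to K the sampler of a plan that meets this threshold
 9      run L rounds of value iteration, from zero, on the estimated MDP over K
10      return the greedy policy, and continue with the next ℓ
```

(Line 5) The check $\mathrm{Same}(u,u')$ holds if $|\mathrm{Mean}(u,e)-\mathrm{Mean}(u',e)|\le\beta^2/4$ for every $e\in F\cup\mathrm{Runs}(u)\cup\mathrm{Runs}(u')$. (Line 6) In the estimated MDP, exits and empty tables lead to a sink with reward zero. Plans are computed by backward induction. (Line 8) The sampler of a plan follows it, tracking the current node along the edges. It succeeds on crossing the chosen exit. It fails at any other exit, at an unlisted symbol, or after $L$ steps.

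(Line 10) The returned policy tracks the current node by following any edge that carries the last observation. After an exit or a missing edge, it repeats a fixed action. Planning towards exits follows [Kearns and Singh, 2002] and, for RDPs, [Ronca et al., 2022].

## 5 PAC Analysis

**Theorem 2.** *Algorithm 2 is PAC-RL with respect to $\mathbf d(\rho_{\rm pol},\nu)$. If $\epsilon$-optimality is required only on the empty history, the parameter $1/\rho_{\rm pol}$ can be dropped.*

Since $\rho_{\rm pol}\ge\rho$ and $\nu\ge\mu$, this implies PAC-RL with respect to $\mathbf d(\rho,\mu)$. By Example 2, the gain can be exponential.

Call $\ell$ *large* if it exceeds $n$, $R_{\max}$, $1/\eta$, $1/\nu$ and a suitable absolute constant. From now on, reachability and distinguishability refer to level $\beta=1/\ell$. An iteration is *accurate* if every call on a sampler that is reliable for some state $q$ meets the relevant condition below.

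- $\mathrm{Mean}$ returns a value within $\xi$ of $e(q)$.
- $\mathrm{Next}$ returns a distribution with the correct support and $L_1$ error at most $\xi$.
- $\mathrm{Runs}$ returns the replay of a witness for $q,q'$, for every $q'$ such that the uniform policy generates one from $q$ with probability at least $\beta$. If $q=q_0$, it also returns the replay of an access trace for every state reachable by replay.

**Lemma 2.** *Iteration $\ell$ always takes $\mathrm{poly}(\ell)$ steps. If $\ell$ is large, it is accurate with probability at least $1-\exp(-2\ell)$.*

A difference between two states either shows in the next symbol or passes to their successors. Let $\Delta_a(q,q')$ be the total variation distance between their next symbols under action $a$. Let $C_a$ be the set of symbols with action $a$ that have positive probability from both.

**Lemma 3.** *For all $q,q'$ and $k\ge1$, some action $a$ satisfies*

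$$\mathrm{tv}_k(q,q')\le\Delta_a(q,q')+\sum_{\sigma\in C_a}P(\sigma|q)\,\mathrm{tv}_{k-1}(q\sigma,q'\sigma).$$

The next lemma is the core of the analysis. Extending a distinguishing suffix by one symbol, as one does for deterministic automata, can lose a factor $\eta$ at every step. Our tests continue after every symbol the two states share and add up their scores. As a result, the factor $\beta$ is lost only once, and estimation errors accumulate additively.

**Lemma 4.** *In an accurate iteration with large $\ell$, let $u,u'\in U$ be reliable for $q,q'$. For every $k\le L$, some $e\in F_k$ satisfies*

$$e(q)\ge\beta\,\mathrm{tv}_k(q,q')-4(k+1)\xi,\qquad e(q')\le4(k+1)\xi.$$

So the learned tests handle the pairs of kind (b), and fresh replays handle those of kind (a).

**Lemma 5.** *In an accurate iteration with large $\ell$, a call $\mathrm{Same}(u,u')$ on samplers reliable for $q,q'$ holds if and only if $q=q'$.*

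Every edge is therefore exact. Each new sampler is planned from $q_0$, so success probabilities do not decay as $K$ grows.

**Lemma 6.** *In an accurate iteration with large $\ell$, the samplers in $K$ are reliable for distinct states. At the end, every policy leaves this set of states within $L$ steps with probability less than $\beta$. The returned policy is $(1/\ell)$-optimal at every state of the true MDP on this set, with exits leading to a sink of reward zero.*

Theorem 2 follows from these lemmas. With Lemma 1 and Theorem 1, it yields a complete classification.

**Corollary 1.** *Under the noisy parity assumption, a PAC-RL algorithm for $\mathbf d(\rho_x,\mu_y)$ exists if and only if $x=\mathrm{rep}$ or $y=\mathrm{rep}$. Algorithm 2 achieves all positive cases, unconditionally.*

| | $\mu_{\rm rep}$ | $\mu_{\rm tr}$ | $\mu_{\rm uni}$ | $\mu_{\rm pol}$ |
|---|---|---|---|---|
| $\rho_{\rm rep}$ | polynomial | polynomial | polynomial | polynomial |
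| $\rho_{\rm tr}$ | polynomial | hard | hard | hard |
| $\rho_{\rm uni}$ | polynomial | hard | hard | hard |
| $\rho_{\rm pol}$ | polynomial | hard | hard | hard |

*Table 1: The sixteen cases. The entry $(\rho_{\rm uni},\mu_{\rm rep})$ alone implies PAC-RL with respect to $\mathbf d(\rho,\mu)$.*

## 6 Exploiting Prior Knowledge

A designer may know other promising ways to reach or compare states. A *proposal rule* $\Pi$ maps each trace $t$ to a list of experiments with output 0 or 1, including $[t]$. Computing the list and running its members must take $\mathrm{poly}(|t|)$ steps.

We define $\nu_\Pi\ge\nu$ as in Definition 4, with wider notions of access trace and witness. A short trace $t$ now counts as an access trace for $q$ if some member of $\Pi(t)$, used as a sampler, succeeds with probability at least $\beta$ and only in $q$. It counts as a witness for $q,q'$ if some $e\in\Pi(t)$ has $|e(q)-e(q')|\ge\beta$.

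**Theorem 3.** *For every proposal rule $\Pi$, if $\mathrm{Runs}$ returns the members of $\Pi(t)$ in place of $[t]$, then Theorem 2 holds with $\nu_\Pi$ in place of $\nu$.*

Wrong proposals only cost time, and the agent need not recognise them. We give three instances.

- *Languages.* Propose to act uniformly for $|t|$ steps and test membership in each of polynomially many efficiently decidable languages. Condition (a) then covers the pairs separated by the corresponding language metric of [Deb et al., 2024] under the uniform policy.
- *Synchronising words.* For each $i$, propose to act uniformly for $i$ steps and then replay the rest of $t$. This reaches states that are forced by a recent word, however random the earlier history is.
- *Actions only.* Propose to perform the actions of $t$ and always succeed. If the state is determined by the actions, then $\nu_\Pi\ge\min(\rho,\mu_{\rm pol})$, however noisy the observations are. For such processes, Jin et al. [2020] need no reachability, but require states to differ in a single observation.

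## 7 Discussion

We have shown that polynomial-time RL in RDPs does not need tests fixed in advance. Repeatable evidence may come before the states or after them.

**Example 3.** Algorithm 2 learns the corridor of Example 1 in time polynomial in $m$, for every set $I$. Bounds in terms of $1/\mu$ are exponential. For every fixed family of polynomially many languages, the language metric is also exponentially small for some $I$ (Appendix C).

In deterministic RDPs, distinguishability disappears from the bound. There $\rho_{\rm rep}\ge\rho$, and distinct states are separated by fewer than $n$ actions [Moore, 1956], so $\nu\ge\rho$. This special case is essentially Angluin's [1981] result.

Tappler et al. [2021] also learn stochastic automata by actively sampling traces, with guarantees in the limit. Kakade et al. [2023] and Liu and Moitra [2025] learn hidden Markov models from an oracle that continues any given prefix. Such an oracle is unavailable here, and a typical history of the corridor takes exponential time to reproduce. Alur et al. [1995] and Murjani and Patel [2026] compute distinguishing experiments for models that are given, whereas Algorithm 1 finds them before any model is known.

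Finding the best degree of the polynomial in Theorem 2 remains open.

## A Proofs

### A.1 Proof of Lemma 1

The uniform policy and a fixed sequence of actions are particular policies. A generated access trace or witness is in particular one that exists. This gives $\rho_{\rm pol}\ge\rho_x$ and $\mu_{\rm pol}\ge\mu_x$.

Every state of $Q$ contains a transducer state reached by a possible history, and hence by one shorter than $n$. The uniform policy visits it within $n$ steps with positive probability, which is then at least $\rho$. So $\rho_{\rm uni}\ge\rho$.

For $q\neq q'$, take $t$ with $|A|^{-|t|}|P(t|q)-P(t|q')|\ge\mu$. Then $|t|\le\log_2(1/\mu)\le n/\mu$, and $t$ is a witness at level $\mu$. From one of the two states, the uniform policy generates $t$ with probability at least $\mu$. So $\mu_{\rm rep}\ge\mu$. The bounds on $\nu$ follow from Definition 4. ∎

### A.2 Proof of Theorem 1

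**Part 1: construction.** We interleave the parity automaton of [Kearns et al., 1994] with a combination lock. Let $d\ge2$ and $m=d^2$, and take a secret $w$ and a key $\kappa$ in $\{0,1\}^d$. Let $A=\{0,1\}$, $\gamma=1/2$ and $c=1/2-\alpha$. Split positions $1,\dots,m$ into $d$ consecutive blocks of length $d$, and let $j(i)$ be the index of position $i$ within its block.

The states are $q_0$, a sink, and the triples $(i,y,b)$. A triple has a position $1\le i\le m+1$, a type $y\in\{\text{coin},\text{lock}\}$, and a register $b\in\{0,1,\bot\}$. Every observation emitted from $(i,y,b)$ carries the label $(i,y)$. The other two states have their own labels.

- State $q_0$ draws $(y,b)$ uniformly, shows it, and moves to $(1,y,b)$.
- At a coin position $i\le m$, a fair bit $x_i$ is shown. The register becomes $b\oplus w_{j(i)}x_i$, with $\bot$ unchanged.
- At a lock position $i\le m$, the action is shown. The register is kept if the action is $\kappa_{j(i)}$, and becomes $\bot$ otherwise.
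- In both cases the position increases by one, and the type switches independently with probability $1/m$. The new type is shown.
- At position $m+1$, a bit $z$ is shown. It is fair if $b=\bot$, and otherwise it is $b$ flipped with probability $\alpha$. The reward is one if the action equals $z$, and the process enters the sink.

All other rewards are zero. We have $n\le6m+8$ and $\eta\ge\min(\alpha,1/(2m))$.

**Part 1: parameters.** We show that $\rho_x,\mu_y\ge c/(48m)$ for the modes tr and uni, and hence for pol. All traces used have length at most $m+2$, so they are short. Any given outcome of at most $m$ switching decisions, with at most one switch, has probability at least $(1/m)(1-1/m)^m\ge1/(4m)$.

To reach $(i,y,b)$ uniformly, let all earlier positions be coins. Coin steps permute the register values, so the register stays uniform, and the probability is at least $1/(24m)$. To reach it by a trace, start with register $b$, let all earlier positions be locks, and play the key. This trace also has probability at least $1/(24m)$. The sink is reached surely, and by a trace of probability at least $1/(48m)$.

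States with different labels have disjoint next symbols, and each has a symbol of probability at least $1/6$. Now consider $(i,y,b)$ and $(i,y,b')$ with $b\ne b'$. The symbols before position $m+1$ have the same distribution from both. If the key is played at all locks, the registers remain different, and the probabilities of $z=0$ differ by at least $c$. This settles $i=m+1$. For $i\le m$ we argue as follows.

- Fix the bit at position $i$, let all later positions be locks, and play the key. Appending $z=0$ gives a trace whose probabilities differ by at least $c/(8m)$.
- Under the uniform policy, with probability at least $1/(8m)$, the action at $i$ is $\kappa_{j(i)}$ and all later positions are coins. So the total variation distance is at least $c/(8m)$.

**Part 1: reduction.** Suppose a PAC-RL algorithm exists, and set $\epsilon=c/2$ and $\delta=c/4$. For some $N=\mathrm{poly}(d)$, its last policy after $N$ steps is $\epsilon$-optimal with probability at least $1-\delta$, on each of these RDPs.

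Given a source of examples, choose $\kappa$ uniformly and simulate $N$ steps of the algorithm. At the start of each episode, draw the initial register $b$ and all the types. There are three cases.

1. *Some block consists of coins.* Take a fresh example $(v,z^*)$. Draw the coins outside that block uniformly. Set those inside it so that, for every $j$, the XOR of all coins $x_i$ with $j(i)=j$ equals $v_j$. As $v$ is uniform, the coins are independent and fair. At position $m+1$, show $b\oplus z^*$ if $b\ne\bot$ and the key was played at all locks. Otherwise show a fair bit.
2. *No block consists of coins, but some block consists of locks.* Draw all coins uniformly. If the actions in the first such block spell $\kappa$, halt and answer "parity". Otherwise the register is $\bot$, so show a fair bit at position $m+1$.
3. *Every block contains both types.* Halt and answer "parity".

If the simulation has not halted, take one more example $(v,z^*)$. Form the possible history up to position $m+1$ with initial register 0, only coin positions, bits $v$ in the first block, and zeros elsewhere. Draw an action from the last policy on this history, using action 0 if none is produced in time. Answer "parity" if and only if the action equals $z^*$.

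In the parity case, the simulation is exact until it halts, and halting gives the answer "parity". The final history has register $\langle w,v\rangle \bmod 2$. The wrong action loses $2c$ there, so an $\epsilon$-optimal policy takes it with probability at most $1/4$. Its action then equals $z^*$ with probability at least $1/2+c/2$. Hence the answer is "parity" with probability at least $1/2+c/2-\delta=1/2+c/4$.

In the random case, every bit shown at position $m+1$ is fair and independent of the rest. Until it halts, the simulation therefore agrees with a process that does not depend on $\kappa$. Case 2 thus causes a halt with total probability at most $N2^{-d}$. Each block contains both types with probability less than $1/d$, independently, so Case 3 has total probability at most $Nd^{-d}$. The last label is a fair bit independent of the action. Hence the answer is "parity" with probability at most $1/2+2N2^{-d}$.

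The advantage is at least $c/4-o(1)$, which contradicts the assumption.

**Part 2.** Let $A=\{0,1\}$, $\gamma=1/2$ and $\epsilon=\delta=1/4$.

*Deleting distinguishability.* Take $q_0$, a sink, and states $(i,b)$ for $0\le i\le m$ and $b\in\{0,1\}$. The first observation is uniform over $2m+3$ values. It either names a state $(i,b)$ and leads to it, or it is "?" and leads to $(0,b^*)$. From $(i,b)$ with $i<m$, a fair coin is shown. Heads leads to $(i+1,b)$, and tails to the sink. In $(m,b)$, action $b$ earns the only non-zero reward, equal to one, and the sink follows.

Every state is reachable by replay at level $1/(2m+3)$, so all parameters are polynomial in $m$. On the history made of "?" and $m$ heads, no policy is $\epsilon$-optimal for both values of $b^*$. Runs of $N$ steps on the two RDPs can be coupled so that they agree unless this history occurs, which has probability at most $N2^{-m}$. Success on both requires $3/2\le1+N2^{-m}$, so $N\ge2^{m-1}$.

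*Requiring one state only.* Take a deterministic lock with key $\kappa\in\{0,1\}^m$, whose observations show the current position and the action. It stays open while the actions match the key, and otherwise continues through closed states. After $m$ actions, a final action earns one if the lock is open and the action is $b^*$. A sink with its own observation follows.

Here $\rho_{\rm pol}=\mu_{\rm pol}=\eta=1$. States at different positions, counting the sink as a position, are distinguishable by replay at level 1. Of two states at the same position, the closed one is reachable by replay at level $1/2$. So $\nu'\ge1/2$.

Choose $\kappa$ and $b^*$ uniformly. Until the agent plays the whole key, its experience agrees with a process independent of both. An $\epsilon$-optimal policy must favour $b^*$ after the key. So the success probability after $N$ steps is at most $1/2+N2^{-m}$, which forces $N\ge2^{m-2}$. ∎

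### A.3 Proof of Lemma 2

The sets $U$, $U^+$ and $F_0$ have size $\mathrm{poly}(\ell)$, because the routines return outputs of polynomial size and $|A|\le\ell$. Each round of Algorithm 1 adds at most $|U|^2|A|$ experiments. By induction, a member of $F_k$ performs at most $L+k$ actions and has output in $[-k-1,k+1]$. The inner loop of Algorithm 2 runs at most $\ell$ times. Hence the numbers of steps and of calls are $\mathrm{poly}(\ell)$, whatever the data.

Let $\ell$ be large. Condition on the past, and consider a call on a sampler reliable for $q$. Each draw fails with probability at most $(1-\ell^{-6})^{\ell^8}\le\exp(-\ell^2)$. Successful draws give independent continuations from $q$.

- For $\mathrm{Mean}$, outputs lie in an interval of length $4\ell^2$. By Hoeffding's inequality, the error exceeds $\xi$ with probability at most $2\exp(-\ell^3/8)$.
- For $\mathrm{Next}$, at most $1/\eta<\ell$ symbols are possible. All frequencies are within $\xi/\ell$ of their means, except with probability $2\ell\exp(-2\ell^5)$. This gives the $L_1$ bound, and the correct support since $\xi/\ell<\eta$.
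- For $\mathrm{Runs}$, short traces have length at most $n\ell\le L$. There are at most $2n$ events to be observed, and each is missed with probability at most $(1-\beta)^{\ell^3}\le\exp(-\ell^2)$.

A union bound over the calls gives failure probability $\mathrm{poly}(\ell)\exp(-\ell^2)$. This is at most $\exp(-2\ell)$ once $\ell$ exceeds an absolute constant. ∎

### A.4 Proof of Lemma 3

By conditioning on internal randomness, it suffices to consider deterministic experiments. One that performs no action has difference zero. Otherwise, let $a$ be its first action.

For each symbol $\sigma$ with action $a$, let $p=P(\sigma|q)$ and $p'=P(\sigma|q')$. Let $x,x'\in[0,1]$ be the expected outputs given $\sigma$ from the two states, taken as zero where $\sigma$ is impossible. Considering $p\ge p'$ and $p<p'$ separately gives

$$px-p'x'\le\max(p-p',0)+\min(p,p')\,(x-x').$$

The first terms sum to $\Delta_a(q,q')$. The second term vanishes outside $C_a$. For $\sigma\in C_a$, the same experiment with at most $k-1$ actions is run from $q\sigma$ and from $q'\sigma$. So the second term is at most $p\cdot\mathrm{tv}_{k-1}(q\sigma,q'\sigma)$. Summing over $\sigma$ and maximising over $a$ proves the claim. ∎

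### A.5 Proof of Lemma 4

Accuracy gives two facts.

- (i) Every state reachable by replay has a reliable sampler in $U$. Indeed, $\mathrm{Runs}(u_0)$ contains the replay of an access trace, whose estimated success probability is at least $\beta-\xi\ge\beta/2$.
- (ii) If $u\in U$ is reliable for $q$ and $P(\sigma|q)>0$, then $u\sigma$ belongs to $U^+$ and is reliable for $q\sigma$. Indeed, it succeeds with probability at least $(\beta/2-\xi)\eta\ge\ell^{-6}$.

We use induction on $k$. For $k=0$, the zero experiment suffices since $\mathrm{tv}_0=0$. For $k\ge1$, take the action $a$ from Lemma 3. We show that the experiment $e$ added in Line 10 for $(u,u',a)$ has the required properties.

*A good continuation exists.* Fix $\sigma\in C_a$, and write $p=q\sigma$ and $p'=q'\sigma$. We claim that some $f\in F_{k-1}$ satisfies

$$f(p)\ge\beta\,\mathrm{tv}_{k-1}(p,p')-4k\xi,\qquad f(p')\le4k\xi.\tag{1}$$

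Since $\beta<\nu$, one of the following cases applies.

- If $p=p'$, take $f=0$.
- If $p,p'$ satisfy (a), then by (ii), $\mathrm{Runs}(u\sigma)$ or $\mathrm{Runs}(u'\sigma)$ contains some $g$ with $|g(p)-g(p')|\ge\beta$. Take a grid value $c$ within $\xi$ of $g(p')$. Let $f=\pm(g-c)\in F_0$, with the sign of $g(p)-g(p')$. Then $f(p)\ge\beta-\xi$ and $f(p')\le\xi$. This implies (1), since $\mathrm{tv}_{k-1}\le1$.
- If $p,p'$ satisfy (b), both have reliable samplers in $U$ by (i). The induction hypothesis gives (1).

*The selected continuation is almost as good.* The common support in Line 9 is exactly $C_a$. By (ii), all estimates on $u\sigma$ and $u'\sigma$ have error at most $\xi$. So $f$ meets the constraint, and the selected $e_\sigma$ satisfies

$$e_\sigma(p)\ge\beta\,\mathrm{tv}_{k-1}(p,p')-(4k+2)\xi,\qquad e_\sigma(p')\le(4k+2)\xi.\tag{2}$$

*The first symbol.* The tables $\hat P[u,a]$ and $\hat P[u',a]$ estimate the probability of every set of symbols within $\xi/2$. The set $G$ maximises their difference, so this difference is at least $\Delta_a(q,q')-\xi$. Hence the score $1[\sigma\in G]-\hat P[u',a](G)$ has mean at least $\Delta_a(q,q')-2\xi$ from $q$, and at most $\xi$ from $q'$.

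Combining this with (2), and using $e_\sigma=0$ outside $C_a$, we obtain $e(q')\le(4k+3)\xi$ and

$$e(q)\ge\Delta_a(q,q')+\beta\sum_{\sigma\in C_a}P(\sigma|q)\,\mathrm{tv}_{k-1}(q\sigma,q'\sigma)-(4k+4)\xi.$$

Lemma 3 and $\beta\le1$ complete the induction. ∎

### A.6 Proof of Lemma 5

If $q=q'$, all estimated differences are at most $2\xi\le\beta^2/4$.

Let $q\ne q'$. Under (a), one of the two calls to $\mathrm{Runs}$ returns an experiment with true difference at least $\beta$. Under (b), both states have reliable samplers in $U$ by fact (i) above, and $\mathrm{tv}_L(q,q')\ge\beta$. Lemma 4 then gives $e\in F$ with

$$e(q)-e(q')\ge\beta^2-8(L+1)\xi\ge\beta^2/2.$$

In either case, some estimated difference is at least $\beta^2/2-2\xi>\beta^2/4$. ∎

### A.7 Proof of Lemma 6

We maintain that the members of $K$ are reliable for distinct states and succeed with probability at least $\ell^{-5}$. This holds for $\{u_0\}$.

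Given the invariant, Line 4 finds exactly the possible edges, and each $u\sigma$ is reliable since $\eta>1/\ell$. By Lemma 5, every edge is directed correctly. It is an exit precisely when its target is not represented in $K$.

Under any policy, the true and estimated processes can be coupled, up to the first exit, so that each step disagrees with probability at most $\xi$. Their probabilities of crossing a given exit within $L$ steps thus differ by at most $L\xi=\ell^{-6}$. So the sampler added in Line 8 succeeds with probability at least $\ell^{-4}/2-\ell^{-6}\ge\ell^{-5}$. It succeeds only in the target of its exit, which is a new state. This preserves the invariant.

Since $|K|\le n<\ell$, the loop ends because no exit meets the threshold. Under any policy, each exit is then the first one crossed within $L$ steps with probability less than $\ell^{-4}/2+\ell^{-6}<\ell^{-4}$. There are at most $n|A|/\eta\le\ell^3$ exits, so the total probability is less than $\beta$.

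It remains to bound the planning error. Fix a stationary policy, and let $D$ be the largest difference between its values in the true and estimated MDPs on $K$. Subtracting the two Bellman equations gives $D\le\xi R_{\max}/(1-\gamma)+\gamma D$. Hence $D\le\ell^{-5}$.

After $L$ rounds, value iteration has error at most $\gamma^LR_{\max}/(1-\gamma)\le\ell^2\exp(-\ell)$. A policy that is greedy for action values with error at most $x$ is $2x/(1-\gamma)$-optimal [Singh and Yee, 1994]. The total loss is therefore at most $2\ell^{-5}+2\ell^3\exp(-\ell)$, which is at most $1/\ell$ for $\ell\ge12$. ∎

### A.8 Proof of Theorem 2 and Corollary 1

Consider an accurate iteration with large $\ell>\max(1/\rho_{\rm pol},1/\epsilon)$. Every state is visited by some policy within $L$ steps with probability at least $\beta$. By Lemma 6, $K$ therefore represents all of $Q$, and there are no exits. Edges from a node that carry the same observation have the same target. So the returned policy tracks the true state on every possible history, and it is $\epsilon$-optimal.

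For the second claim, consider an accurate iteration with large $\ell$, with no condition on $\rho_{\rm pol}$. By Lemma 6, cutting off an optimal policy after its first exit lowers its value from $q_0$ by at most

$$(\beta+\gamma^L)\frac{R_{\max}}{1-\gamma}\le\frac{2R_{\max}}{\ell(1-\gamma)}.$$

Rewards are non-negative, so the returned policy earns at least as much in the RDP as in the MDP on $K$. It is thus $\epsilon$-optimal on the empty history once $\ell\ge(1+2R_{\max}/(1-\gamma))/\epsilon$.

In either case, let $\ell^*$ be the first iteration that meets the stated conditions and has $\ell^*\ge\ln(1/\delta)$. It is polynomial in the relevant parameters. By Lemma 2, it ends within $\mathrm{poly}(\ell^*)$ steps. All iterations from $\ell^*$ onwards are accurate, except with probability $\sum_{\ell\ge\ell^*}\exp(-2\ell)\le\delta$. This proves the theorem.

For the corollary, Lemma 1 gives $\rho_{\rm pol}\ge\rho_x$. It also gives $\nu\ge\min(\rho_x,\mu_y)$ whenever $x$ or $y$ is rep. The other nine cases are Part 1 of Theorem 1. ∎

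### A.9 Proof of Theorem 3

In the definition of a large $\ell$, replace $\nu$ with $\nu_\Pi$. In the accuracy condition for $\mathrm{Runs}$, replace the replay of an access trace or witness $t$ with the list $\Pi(t)$. Lemma 2 keeps its proof, since all lists and experiments have size and running time $\mathrm{poly}(\ell)$.

The set $U$ may now contain samplers that succeed in several states. Facts (i) and (ii) in Section A.5 still hold, with the member of $\Pi(t)$ in place of the replay in (i). The proof of Lemma 4 uses only estimates on reliable samplers. The other samplers merely add bounded experiments to $F_k$, and inequality (2) holds whichever experiment is selected. The members of $K$ other than $u_0$ come from plans and not from $U$. Hence the proofs of Lemmas 5 and 6 and of Theorem 2 apply unchanged. ∎

## B Additional Material for the Running Example

The states are $q_0$, the sink, and the pairs $(i,b)$. Thus $n\le2m+4$ and, for $m\ge1$, $\eta=1/(2m+2)$.

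Each pair $(i,b)$ is announced at the first step with probability $1/(2m+2)$, whatever the action. With probability $1/(m+1)$ the agent starts in cell $m$. It then reaches the sink by a trace $t$ with $P(t|q_0)\ge1/(8m+8)$. Hence $\rho_{\rm rep}\ge1/(8m+8)$.

The states $(i,0)$ and $(i,1)$ give the same distribution to the coins. Given the coins, their probabilities of $z=0$ differ by $1/2$. All other pairs of states have disjoint next observations. Hence $\mu_{\rm pol}\ge1/2$, and Lemma 1 gives $\rho_{\rm pol},\nu\ge1/(8m+8)$.

Finally, $(0,0)$ and $(0,1)$ agree on all traces of length at most $m$. A longer trace fixes at least $m$ actions and $m$ coins. So $\mu\le4^{-m}$.

## C Comparison with [Deb et al., 2024]

For a family $\mathcal X$ of sets of traces, the language metric between two states is the largest difference between the probabilities they give to a member of $\mathcal X$. We consider it under the uniform policy, on traces of any fixed length greater than $m$. On shorter traces the two states below agree.

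**Proposition 1.** *For every family $\mathcal X$ there is a set $I$ for which the language metric between states $(0,0)$ and $(0,1)$ of the corridor is at most $\frac12\sqrt{|\mathcal X|\,2^{-m}}$.*

*Proof.* For $X\in\mathcal X$ and coins $x\in\{0,1\}^m$, let

$$g_X(x)=\Pr(X\mid x,z=0)-\Pr(X\mid x,z=1),$$

where the probabilities are over the actions. This function takes values in $[-1,1]$ and does not depend on $I$. The difference between the probabilities of $X$ from the two states is

$$D_{X,I}=\tfrac12\,\mathbb E_x\Big[(-1)^{\sum_{i\in I}x_i}\,g_X(x)\Big].$$

By Parseval's identity, $\sum_I D_{X,I}^2\le1/4$. Summing over $X$ and averaging over the $2^m$ sets $I$, some $I$ has $\sum_X D_{X,I}^2\le|\mathcal X|\,2^{-m}/4$. ∎

A fixed family therefore needs exponential size to give an inverse-polynomial gap on all corridors. By Lemma 4, Algorithm 1 finds polynomially many tests with such a gap on the corridor at hand.
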